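# The Exact Regularity of Generator Dynamics under Infinite-Width ReLU Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Neural Tangent Kernel analysis of Generative Adversarial Networks (GANs) extends from smooth activations to ReLU. We study generated particles in $\mathbb R^n$, $n\ge2$, that follow the gradient of a trained infinite-width discriminator with one hidden ReLU layer and Gaussian initialization. We compute the exact Hölder exponent of their flow at typical points. For $n\ge6$ it decays exponentially along trajectories, so nearby samples separate doubly exponentially fast and no Lipschitz stability estimate can hold. We then show that, in every dimension $n\ge 2$, a set of full Lebesgue measure meets each trajectory at most once. Any generated distribution with a density therefore becomes singular immediately, and its Jensen–Shannon divergence from any target with a density jumps to its maximum.

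## 1. Introduction

Franceschi et al. (2022) observed that a GAN loss does not determine the discriminator's gradient, which is what the generator receives. They resolved this by modeling the discriminator as an infinite-width network, trained through its Neural Tangent Kernel (NTK; Jacot et al., 2018). Their Proposition 3 then describes the generated distribution by a continuity equation, assuming a smooth activation.

Their experiments favor ReLU, and their Theorem 2 states that ReLU discriminators with bias are smooth almost everywhere. One might therefore expect the smooth theory to extend to ReLU away from a negligible set. The flow would then be locally Lipschitz and would preserve densities.

We show that both conclusions are false, and we measure the loss of regularity exactly. Two trajectories starting at distance $\delta$ are, after generator time $\ell$, at distance $\delta^{\kappa_\ell+o(1)}$. For a particle leaving the origin at speed $|v|$,
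$$\partial_\ell\log\kappa_\ell\big|_{\ell=0}=-\frac{n-5}{2\pi|v|}.$$
Densities are destroyed whatever the sign of this rate. Both results hold for every discriminator loss and after any finite number of training rounds, because they come from the initialization, whose roughness training does not remove.

## 2. Related Work

**GANs as particle flows.** Discriminators have been related to gradient flows of the Maximum Mean Discrepancy (MMD) and of $f$-divergences (Franceschi et al., 2022; 2023; Yi et al., 2023). Analyses of MMD flows cover smooth kernels (Arbel et al., 2019) and non-smooth ones (Chizat et al., 2026). Their velocity fields do not contain the discriminator's random initialization.

**Regularity of wide networks.** Holzmüller and Schölpple (2026) characterize the sample path smoothness of infinite-width networks, which is finite for ReLU. This does not determine the regularity of the flow, since moving particles average out oscillations.

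**Rough random flows.** The closest work is that of Colombo, Hess-Childs and Rowan (2026). They use this averaging, called sweeping, to prove uniqueness away from zeros for random velocity fields of Hölder exponent above $1/2$. ReLU gradients sit exactly at $1/2$. We rely on the same mechanism, but compute the contribution of every scale.

Exponentially decaying Hölder exponents are known for log-Lipschitz fields (Bahouri and Chemin, 1994) and for critical flows that are white in time (Malliavin, 1999). Our factor $n-5$ is the top Lyapunov exponent of a potential isotropic Brownian flow in dimension $n-1$ (Le Jan, 1985; Baxendale and Harris, 1986). Foliations whose leaves meet a full-measure set in finitely many points occur in smooth dynamics (Milnor, 1997; Ruelle and Wilkinson, 2001). To our knowledge, neither the exact exponent nor such a foliation was known for a time-independent Gaussian field at critical regularity.

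Our proofs borrow the diffusion approximation along straight lines of Kesten and Papanicolaou (1979), and the telescoping argument for path-by-path uniqueness (Davie, 2007; Shaposhnikov, 2016).

## 3. Limits of the Smooth Analysis

Throughout, $n\ge2$, $\langle x\rangle=\sqrt{1+|x|^2}$ and $\hat x=(x,1)/\langle x\rangle\in\mathbb S^n$.

### 3.1 ReLU Discriminators

Consider $N^{-1/2}\sum_{i\le N}a_i(w_i\cdot x+b_i)_+$ with independent standard Gaussian parameters. Its infinite-width limit $f_0$ is the centered Gaussian process with covariance (Cho and Saul, 2009)
$$\langle x\rangle\langle y\rangle\, q(\theta),\qquad q(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi},\tag{1}$$
where $\theta$ is the angle between $\hat x$ and $\hat y$. Its paths are $C^1$ with bounded gradient.

**Assumption 1 (Trained discriminator).** We have $f=f_0+h$, where $h$ is smooth outside a finite set $\Sigma$ and $\nabla h$ grows at most linearly. For every open set $O$, the event $\{\Sigma\subset O\}$, and the pair $(\Sigma,h)$ on this event, are determined by $f_0|_O$ and by a random variable independent of $f_0$.

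This holds after any finite number of alternating updates, with $\Sigma$ the set of points where the discriminator has been evaluated. Indeed, $h$ is a linear combination of NTK sections centered on $\Sigma$ (Franceschi et al., 2022, Corollary 1), and each section is smooth away from its center.

### 3.2 Generator Dynamics

We use the non-interacting generator of Franceschi et al. (2022, Section 4.4), in which particles follow
$$\partial_\ell x=-\nabla f(x).\tag{2}$$
The discriminator is held fixed, as it is between two of its updates. Another generator loss $c\circ f$ gives the same trajectories wherever $c'\ne0$.

Let $\Omega=\{x\notin\Sigma:\nabla f(x)\ne0\}$. Its complement is almost surely Lebesgue-null (Appendix A.1). If $f$ were smooth on $\Omega$, Equation (2) would generate local diffeomorphisms there. This is the case for smooth activations, and for the antisymmetric initialization $f_0=0$.

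## 4. Analysis of the ReLU Flow

We work under Assumption 1. All proofs are in the Appendix.

### 4.1 Definition of the Flow

We first check that there is a flow to study.

**Proposition 1 (Well-posedness).** *Almost surely, through every $x\in\Omega$ passes a unique maximal trajectory $\Gamma(x)\subset\Omega$ of Equation (2), and the flow in $\Omega$ is locally Hölder continuous.*

We write $\phi_\ell(x)$ for the flow, stopped at the time $\zeta(x)\in[0,\infty]$ when it leaves $\Omega$.

### 4.2 Exact Hölder Exponent

For $x\in\mathbb R^n$ and $v\neq0$, let $y$ be the orthogonal projection of $x$ on $v^\perp$. Put $r=r(x,v)=|y|$ and $\mu=1/(1+r^2)$. Let $S$ be the symmetric matrix equal to $(I+yy^\top)^{-1}$ on $v^\perp$, with $Sv=0$. Define the following operator in a variable $z\in\mathbb R^n$:
$$\mathcal L_{x,v}=\frac{\sqrt\mu}{2\pi}\sum_{i,j}\big[(z^\top Sz)S_{ij}+2(Sz)_i(Sz)_j\big]\partial_{ij}.\tag{3}$$

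**Lemma 1 (Separation rate).** *There is a unique number $\Lambda_n(r)$ for which $\mathcal L_{x,v}u=\Lambda_n(r)$ has a solution on $v^\perp\setminus\{0\}$ with $u-\log|z|$ smooth and homogeneous of degree $0$. It is continuous in $r$, and*
$$\frac{\sqrt\mu}{2\pi}(n-6+\mu^2)\le\Lambda_n(r)\le\frac{\sqrt\mu}{2\pi}(n-2-3\mu^2).\tag{4}$$
*In particular, $\Lambda_n(0)=(n-5)/(2\pi)$, $\Lambda_2<0$, and $\Lambda_n>0$ for $n\ge6$.*

For $\ell<\zeta(x)$, writing $x_s=\phi_s(x)$, set
$$\kappa_\ell(x)=\exp\left(-\int_0^\ell\frac{\Lambda_n\big(r(x_s,\nabla f(x_s))\big)}{|\nabla f(x_s)|}\,ds\right).\tag{5}$$

**Theorem 1 (Exact exponent).** *Fix $x\in\mathbb R^n$ and $\ell>0$, and let $x'\to x$ deterministically. On the event $\{\zeta(x)>\ell\}$,*
$$\operatorname{dist}\big(\phi_\ell(x),\Gamma(x')\big)=|x-x'|^{\kappa_\ell(x)+o(1)},\tag{6}$$
$$|\phi_\ell(x)-\phi_\ell(x')|\le|x-x'|^{\min_{s\le\ell}\kappa_s(x)-o(1)},\tag{7}$$
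*where each $o(1)$ tends to $0$ in probability.*

The intuition is as follows. Each dyadic scale of $f_0$ larger than the current separation $\delta$ strains the pair of particles by the same amount. There are about $\log_2(1/\delta)$ such scales, so $\log(1/\delta)$ obeys a linear differential equation.

### 4.3 Singularity of the Generated Distribution

**Theorem 2 (Instantaneous singularity).** *Almost surely, there is a Borel set $E\subset\Omega$ of full Lebesgue measure that meets every trajectory in at most one point.*

*Consequently, for every absolutely continuous distribution $\alpha_0$ and every $\ell>0$, the distribution $\alpha_\ell=(\phi_\ell)_\sharp\alpha_0$ is singular with respect to the Lebesgue measure.*

Thus $\mathrm{JS}(\alpha_\ell,\beta)=\log2$ for every $\ell>0$ and every target $\beta$ with a density, even if $\alpha_0=\beta$.

**Remark 1 (Smoothness almost everywhere).** Theorem 2 shows that $f$ is smooth on no open set. For this architecture, the ReLU case of Theorem 2 of Franceschi et al. (2022) therefore holds for $f-f_0$ but not for $f$. Their infinite-width experiments use $f_0=0$ and are unaffected.

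## 5. Study of Specific Dimensions

The sign of $\Lambda_n$ separates image data from planar toy problems.

**Corollary 1 (High dimension).** *Let $n\ge6$ and $\ell>0$. In Theorem 1, $\kappa_\ell(x)<1$ and*
$$|\phi_\ell(x)-\phi_\ell(x')|=|x-x'|^{\kappa_\ell(x)+o(1)}.$$
*Almost surely, at almost every $x$ with $\zeta(x)>\ell$, the map $\phi_\ell$ satisfies no pointwise Hölder condition of exponent above $\kappa_\ell(x)$. In particular, it is not differentiable there.*

**Corollary 2 (The plane).** *Let $n=2$ and $\ell>0$. Then $\kappa_\ell>1$ on $\{\zeta>\ell\}$. For each $\kappa>1$, almost surely, $\phi_\ell$ maps almost all of $\{\zeta>\ell,\ \kappa_\ell>\kappa\}$ into a set of Hausdorff dimension at most $1+1/\kappa$.*

## 6. Conclusion

With ReLU, the NTK framework still defines a flow of generated particles. That flow has the exponent of Equation (5) and preserves no density.

Our results concern one hidden layer, exactly infinite width, and non-interacting particles under a fixed trained discriminator. We do not treat deeper networks, finite widths, or the simultaneous continuous-time training of both networks.

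# Appendix

## A. Proofs of Theoretical Results

Appendix A.1 decomposes $f_0$ into independent local pieces, and A.2 computes the constants. Appendices A.3 and A.4 give short-time estimates, and A.5 proves the main two-particle estimate. The results of the paper are deduced in A.6 to A.8.

### A.1 Reduction to a Local Model

Fix a nonzero real radial $\psi\in C_c^\infty(\mathbb R^{n+1})$ and put $\gamma=\psi*\psi$. Let $W$ be a white noise on $\mathbb R^{n+1}\times\mathbb R_+$. Given a weight $\omega$ and a dyadic cube $Q$ of side $2^{-k}$, define the *cell* of scale $k$
$$g_{k,Q}(x)=\langle x\rangle\int_{2^{-k-1}}^{2^{-k}}\int_Q\rho^{(1-n)/2}\omega(\rho)^{1/2}\,\psi\Big(\frac{\hat x-\xi}{\rho}\Big)\,W(d\xi\,d\rho),$$
and let $g_k=\sum_Qg_{k,Q}$.

**Lemma 2 (Decomposition).** *There is a smooth $\omega$ with $\omega(0)>0$ such that, for each ball $B$ and all large $k_0$, the law of $f_0|_B$ is equivalent to that of $(f_{\rm sm}+\sum_{k\ge k_0}g_k)|_B$. Here $f_{\rm sm}$ is a smooth random field independent of $W$.*

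*Proof.* For $j\ge0$, consider $a\mapsto\int_0^1\rho^{2+2j}\gamma(a/\rho)\,d\rho$. At infinity, its Fourier transform is a positive multiple of $|\xi|^{-n-4-2j}$ plus a rapidly decaying term. It therefore equals $c_j|a|^{3+2j}$ plus a smooth function, with $c_j\ne0$ and $c_0>0$.

The function $q(\theta)-\frac12\cos\theta$ is odd and analytic in the chord length $|a|=2\sin(\theta/2)$, with leading term $|a|^3/(6\pi)$. By Borel's lemma, choose a smooth even $\omega$ such that
$$\int_0^{2^{-k_0}}\rho^2\omega(\rho)\gamma(a/\rho)\,d\rho$$
has the same odd expansion. A remainder $O(\rho^{2J})$ in $\omega$ contributes a $C^{2J}$ function. Hence this kernel differs from $q$ by a function that is smooth away from antipodal pairs.

This kernel is the covariance of a white noise integral $G_*$ on $\mathbb S^n$ with $\langle x\rangle G_*(\hat x)=\sum_{k\ge k_0}g_k(x)$. Write $q=\frac14\cos\theta+q_{\rm e}$, where $q_{\rm e}$ is antipodally even. The covariance of $(G_*(\xi)+G_*(-\xi))/\sqrt2$ differs from $q_{\rm e}$ by a smooth kernel. Their spherical harmonic eigenvalues of degree $l$ thus differ by $O(l^{-J})$ for every $J$.

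The eigenvalues of $q_{\rm e}$ are positive for all even $l$, and of order $l^{-n-3}$ (Bach, 2017, Appendix D.2). Add to the symmetrized field an independent smooth even field with eigenvalues $e^{-l}$. By Kakutani's theorem on product measures, the sum has a law equivalent to that of the field with covariance $q_{\rm e}$.

The term $\frac14\cos\theta$ is the covariance of a linear field. Finally, for large $k_0$, symmetrization does not change the covariance of $G_*$ on $\{\hat x:x\in B\}$. ∎

Cells are independent. Those of scale $k$ that meet $B$ number $O(2^{nk})$, and have deterministic supports of diameter $O(2^{-k})$ with bounded overlap. The $C^4$ norms of the rescaled cells $2^{3k/2}g_{k,Q}(2^{-k}\cdot)$ have uniform Gaussian tails. Moreover, locally uniformly and with derivatives,
$$2^{3k}\,\mathbb E\big[g_k(x+2^{-k}a)\,g_k(x+2^{-k}a')\big]=\gamma_x(a-a')+O(2^{-k}),\tag{8}$$
where
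$$\gamma_x(a)=\langle x\rangle^2G(M_x^{1/2}a),\qquad G(a)=\omega(0)\int_{1/2}^1\rho^2\gamma(a/\rho)\,d\rho .$$
Here $M_x=\langle x\rangle^{-2}(I+xx^\top)^{-1}$ is the spherical metric in the chart $x\mapsto\hat x$.

**Localization.** Almost sure statements and convergence in probability are preserved under equivalent laws, so we may use Lemma 2.

Any compact piece of trajectory lies in a finite union $\mathcal D$ of rational balls such that $\Sigma\subset O=\{y\in B:\operatorname{dist}(y,\mathcal D)>\eta\}$, for some rational ball $B\supset\overline{\mathcal D}$ and rational $\eta>0$. There are countably many such choices. Fix one.

For large $k_0$, no cell meets both $O$ and $\mathcal D$. Condition on everything except the cells meeting $\mathcal D$. By Assumption 1, on $\{\Sigma\subset O\}$ we then have $f=b+\sum_{k\ge k_0} g_k$ on $\mathcal D$, with $b\in C_c^\infty(\mathbb R^n)$ deterministic. In particular, $\nabla f(x)$ has a density for $x\in\mathcal D$, so $\mathbb R^n\setminus\Omega$ is null by Fubini's theorem.

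Keep only the cells meeting $\mathcal D$, and replace a cell of scale $k$ by $0$ if its rescaled $C^4$ norm exceeds $k$. By moving more scales into $b$, we make the probability of any replacement arbitrarily small. It thus suffices to study this truncated field, which we still denote by $f$. Its cells are independent and centered, Equation (8) remains valid in $\mathcal D$, and deterministically
$$|\nabla^ig_k|\le Ck\,2^{k(i-3/2)},\qquad 0\le i\le4.\tag{9}$$

Put $f^K=b+\sum_{k\le K}g_k$, $v^K=-\nabla f^K$ and $v_k=-\nabla g_k$. For $K\le K'\le\infty$, Equation (9) gives $|v^K|\le C$ and
$$|v^{K'}-v^K|\le CK2^{-K/2},\qquad|v^K(x)-v^K(y)|\le C|x-y|^{1/2}\log\big(2+|x-y|^{-1}\big).\tag{10}$$

**Level time.** Fix $\epsilon>0$. Let $F(v)=v/|v|^2$, smoothly cut off very near $0$. We call solutions of
$$\dot X_t=F(V_t),\qquad V_t=v^K(X_t),\tag{11}$$
*solutions of order $K$*. Such a solution is an *arc* as long as $\operatorname{dist}(X_t,\mathcal D^c)>\epsilon$ and $|V_t|>\epsilon$. Along an arc, $f^K$ decreases at unit rate, so arcs have bounded duration. Generator time is recovered from the *clock* $\dot\ell=|V_t|^{-2}$.

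We use three conventions.

- Constants may depend on $\mathcal D,b,k_0$ and $\epsilon$.
- Estimates on a single scale are only needed for $k$ above a constant, since lower scales have bounded $C^4$ norm.
- To compare an arc with nearby solutions, we apply our estimates with $\epsilon/2$, up to the first time one of these solutions stops being an arc. The resulting bound shows that this time is not reached.

### A.2 Computation of the Constants

*Proof of Lemma 1.* Direct differentiation gives
$$\mathcal L_{x,v}\tfrac12\log(z^\top Sz)=\frac{\sqrt\mu}{2\pi}\left[\operatorname{tr}S^2-4\Big(\frac{|Sz|^2}{z^\top Sz}\Big)^2\right].$$
On $v^\perp$, the eigenvalues of $S$ are $\mu,1,\dots,1$. The right-hand side therefore lies between the bounds of Equation (4). For $n=2$ it is constant, which concludes.

For $n\ge3$, $\mathcal L_{x,v}$ acts on functions homogeneous of degree $0$ as an elliptic operator, without zeroth-order term, on a connected sphere. It has index $0$. By the maximum principle, its kernel consists of the constants and its range contains no nonzero constant.

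Hence there are a unique $\Lambda_n$ and a unique mean-zero $\chi$ on the sphere with $\mathcal L_{x,v}(\frac12\log z^\top Sz+\chi)=\Lambda_n$. They depend smoothly on $y$, and $\Lambda_n$ depends only on $r$ by rotation invariance. Evaluating at the extrema of $\chi$ gives Equation (4). ∎

We extend the solution to a function $u_{x,v}$ on $\mathbb R^n\setminus\{0\}$ such that $u_{x,v}-\log|z|$ is homogeneous of degree $0$. We choose this difference bounded in $C^3$ on the unit sphere, uniformly in $x\in\mathcal D$ and $v$.

**Lemma 3 (Covariance along a line).** *With $P=v/|v|^2$,*
$$\int_0^\infty\partial_{ijpq}\gamma_x(uP)\,du=\frac{|v|\sqrt\mu\,\log2}{2\pi}\,(S_{ij}S_{pq}+S_{ip}S_{jq}+S_{iq}S_{jp}).$$

*Proof.* First replace $\gamma_x$ by $G$ and take $|P|=1$. The function $a\mapsto\int_{\mathbb R}G(a+uP)\,du$ is constant along $P$ and radial on $P^\perp$. By evenness, the integral is therefore a multiple $c$ of the displayed tensor, with $S$ replaced by the projection on $P^\perp$.

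The choice of $\omega(0)$ gives
$$\sum_{k\in\mathbb Z}2^k(\nabla^4G)(2^ka)=\frac{\nabla^4|a|^3}{6\pi},$$
because both sides are homogeneous of degree $-1$ and differ by a smooth function. For a unit vector $e\perp P$, we have $\partial_e^4|a|^3=9/u$ at $a=uP$. Integrating over $u\in[1,2]$ yields $3c=9\log2/(6\pi)$.

The change of variables $M_x^{1/2}$ and the prefactor of $\gamma_x$ multiply $c$ by $\langle x\rangle^2/|M_x^{1/2}P|=\langle x\rangle^4\sqrt\mu\,|v|$. The projection becomes
$$M_x-\frac{M_xPP^\top M_x}{P^\top M_xP}=\langle x\rangle^{-2}S,$$
by the Schur complement formula. ∎

### A.3 Exploration of the Discriminator

Fix a large finite order $K$ and deterministic points $x,x'$, possibly equal. Run the solution from the point where $f^K$ is larger until it reaches the level of the other. Call this instant time $0$, and then run both solutions $X,X'$. Put $Z=X-X'$.

Let $\sigma_0$ be the first time that either solution stops being an arc or that $|Z_t|\ge2^{-\sqrt K}$. If the first solution stops being an arc before reaching the required level, set $\sigma_0=0$. For $t<\sigma_0$, the two particles lie on the same level set.

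A cell of scale $k$ is *revealed* once its support is within $2^{-k}$ of a visited point. Let $\mathcal F_t$ be generated by the cells revealed at time $t$. For any set of cells, the event that it is the revealed set depends only on those cells. Hence, given $\mathcal F_t$, the unrevealed cells are independent and have their original laws.

Let $\tau_k=C_12^{-k}$, and define the prediction $\bar X_{s,u}=X_s+(u-s)F(V_s)$. By Equation (10), for $0\le u-s\le\tau_k$,
$$|V_u-V_s|\le Ck2^{-k/2},\qquad|X_u-\bar X_{s,u}|\le Ck2^{-3k/2}.\tag{12}$$

**Lemma 4 (Fresh cells).** *For a large constant $C_1$, on $\{s<\sigma_0\}$, no cell of scale $k$ whose support contains $\bar X_{s,s+\tau_k}$ or $\bar X_{s,s+\tau_k}-Z_s$ is revealed at time $s$. Thus the derivatives of $g_k$ at these points are centered given $\mathcal F_s$ and all cells of other scales.*

*Proof.* The two points are $X_s+\tau_kF(V_s)$ and $X'_s+\tau_kF(V_s)$. By Equation (10), $v^K\cdot F(V_s)\ge1/2$ along the two segments leading to them. Their levels are therefore at least $\tau_k/2$ below that of every visited point. Since $f^K$ is Lipschitz, they are at distance at least $\tau_k/C$ from all visited points. ∎

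We also take $C_1$ so large that $uF(v)$ lies outside the support of $\gamma_x$ for $u\ge C_1$, for all positions and velocities occurring on arcs.

### A.4 Short-Time Estimates

**Lemma 5 (Linear equations).** *Let $L\in\mathbb N$ and $L,M\ge1$. Suppose that $|A_t|\le2^L$ and $|\int_s^tA|\le M\sqrt{t-s}$. Then the propagator of $\dot J=AJ$ satisfies $|J_{s,t}-I|\le2M\sqrt{t-s}$ for $t-s\le(5LM)^{-2}$.*

*Proof.* Put $R_{s,t}=J_{s,t}-I-\int_s^tA$ and $\varrho(\tau)=\sup_s|R_{s,s+\tau}|/\tau$. Then $\varrho(\tau)\le1$ for $\tau\le4^{-L}$. The identity
$$R_{s,t}=R_{s,u}+R_{u,t}+(J_{u,t}-I)(J_{s,u}-I)$$
gives $\varrho(2\tau)\le\varrho(\tau)+2M^2$ whenever $\sqrt\tau\varrho(\tau)\le M$. At most $2L$ doublings are needed. By induction, $\varrho(\tau)\le5LM^2$ for $\tau\le(5LM)^{-2}$. ∎

From now on, $m=\lceil\log^2K\rceil$.

**Lemma 6 (Short-time regularity).** *Almost surely, for all large $K$, the following hold along every arc of order $K$.*

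*(a) The Jacobian of the flow of order $K$ is within $K^4\sqrt t$ of $I$ for $t\le K^{-9}$. This remains true with the clock appended as a coordinate.*

*(b) The solution of $\dot J=DF(V_t)\nabla v^m(X_t)J$, $J_0=I$, satisfies $|J_t-I|\le K^{-1/5}$ for $t\le K^{-1/2}$.*

*Proof.* Explore from a deterministic point $x=x'$. With $s=t-\tau_k$, put
$$A_k(t)=DF(V_t)\nabla v_k(X_t),\qquad\bar A_k(t)=1_{0\le s<\sigma_0}\,DF(V_s)\nabla v_k(\bar X_{s,t}).$$
Both are $O(k2^{k/2})$. By Equations (9) and (12), they differ by $O(k^2)$ on $[\tau_k,\sigma_0]$, and $\bar A_k(t)$ is $\mathcal F_t$-measurable. By Lemma 4, it is centered given $\mathcal F_s$.

The integrals of $\bar A_k$ over consecutive intervals of length $\tau_k$ thus split, by parity, into two martingale difference sequences bounded by $Ck2^{-k/2}$. For $s,t\in\tau_k\mathbb N$, Azuma's inequality bounds the probability of $|\int_s^t\bar A_k|>K^2\sqrt{t-s}$ by $Ce^{-cK^2}$.

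Take a union bound over $k\le K$, over $s,t\le1$, and over $x$ in a grid of mesh $2^{-3K}$. Use the supremum bound on leftover intervals. By Borel–Cantelli, for all large $K$, arcs from the grid satisfy
$$\Big|\int_s^tA_k\Big|\le CK^2\sqrt{t-s},\qquad k\le K.\tag{13}$$

Lemma 5 with $L=K$ and $M=CK^3$ bounds their propagators by $2$ for time $K^{-9}$. Since $|\nabla^2(F\circ v^K)|\le2^{2K}$, variation of constants shows that any arc stays within $C2^{-3K}$ of a grid arc during this time. This changes $A_k$ by at most $1$. So Equation (13) holds on all arcs for $t\le K^{-9}$, and Lemma 5 gives (a). To include the clock, replace $F(v)$ by $(F(v),|v|^{-2})$.

For (b), let $\Psi$ be the flow of order $4m$. Then
$$X_t-\Psi_t(X_0)=\int_0^tD\Psi_{t-s}(X_s)\big[F(v^K)-F(v^{4m})\big](X_s)\,ds .$$
By (a) at order $4m$, this is $O(m2^{-2m})$ for $t\le K^{-1/2}\le(4m)^{-9}$. By Equations (9) and (10), the matrices $A_k$, $k\le m$, of these two solutions differ by at most $1$. Equation (13) at order $4m$ and Lemma 5 now give $|J_t-I|\le Cm^3K^{-1/4}$. ∎

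### A.5 Separation of Two Particles

Divide time into windows of length $K^{-1/2}$. Restart the matrix $J$ of Lemma 6(b) from $I$ in each window. Let $\sigma$ be the minimum of $\sigma_0$ and the first time that one of the following fails:
$$|J_t-I|\le K^{-1/5},\qquad|Z_t-Z_s|\le K^4|Z_s|\sqrt{t-s}\quad\text{for }0\le t-s\le K^{-9}.$$
Almost surely, $\sigma=\sigma_0$ for all large $K$ and all $x,x'$. This follows from Lemma 6, integrating the Jacobian over the segment $[X'_s,X_s]$.

Put
$$N_t=\min\big(K\log2,\ \log(1/|Z_t|)\big),\qquad\lambda_t=\Lambda_n\big(r(X_t,V_t)\big)\,|V_t|^{-3}.$$

**Proposition 2 (Two-particle estimate).** *There is $c>0$ such that, for all $\eta,T>0$ and all large $K$, uniformly in $x,x'$,*
$$\mathbb P\left(Z_0\ne0,\ \sup_{t\le T\wedge\sigma}\Big|\log\frac{|Z_t|}{|Z_0|}-\int_0^tN_u\lambda_u\,du\Big|\ge\eta K\right)\le e^{-c\eta^2K/T}.$$

*Proof.* Fix $p\ne0$. Consider one window, shifted to start at $0$. We work conditionally on $\mathcal F_0$, on $\{\sigma>0,\ Z_0\neq0\}$. Define $U_t(z)=u_{X_0,V_0}(J_t^{-1}z)$ and
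$$\Phi_t=\exp\Big(pU_t(Z_t)-pU_0(Z_0)-\int_0^t(pN_u\lambda_u+C_2p^2K)\,du\Big).$$

We claim that, for a constant $C_2$ independent of $p$ and for large $K$, $\Phi$ has expectation at most $2$ at every stopping time bounded by $\sigma\wedge K^{-1/2}$. While proving the claim, we denote this stopping time by $\sigma$.

We write $\lesssim$ for inequality up to a fixed power of $K$. We set $\iota=2^{-m/10}$, which decays faster than every power of $K$. Error terms may depend on $p$.

**Derivative of $\Phi$.** Put
$$d_k(x,z)=v_k(x)-v_k(x-z),\qquad H(v,v')=\int_0^1DF\big(v'+\theta(v-v')\big)\,d\theta,$$
and $H_t=H(V_t,V'_t)$. Then $\dot Z_t=H_t(V_t-V'_t)$.

Since $|Z_t|\le2^{-\sqrt K}$, the contribution of $v^m$ to $\dot Z_t$ is $DF(V_t)\nabla v^m(X_t)Z_t+O(|Z_t|)$. Its main term cancels against the derivative of $J_t^{-1}$. Hence
$$\dot\Phi_t=\sum_{m<k\le K}\Xi^k_t-\Phi_t\big(pN_t\lambda_t+C_2p^2K+O(1)\big),\tag{14}$$
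where $\Xi_t^k=p\,\Phi_t\,\nabla U_t(Z_t)\cdot H_t\,d_k(X_t,Z_t)$.

**Increments over one correlation time.** Fix $m<k\le K$ and $\tau_m\le t<\sigma$. Write $s=t-\tau_k$, $z=Z_s$, $\bar X_u=\bar X_{s,u}$ and $k'=\min(K,k+\lfloor m/5\rfloor)$. Note that $2^{-k/2}\le\iota^5$.

Equation (9) gives $|\dot Z|\lesssim|Z|^{1/2}$. Together with the definition of $\sigma$, this yields
$$|Z_u-z|\lesssim\min\big(|z|2^{-k/2},\ |z|^{1/2}2^{-k}\big),\qquad s\le u\le t.\tag{15}$$

For a scale $j$, with $u'=u-\tau_j$, let $\bar d_j(u)=1_{u'<\sigma}\,H_{u'}\,d_j(\bar X_{u',u},Z_{u'})$. Define
$$\begin{aligned}
\delta V_u&=v^{k'}(\bar X_u)-v^{k'}(X_s),\qquad\delta V'=v^{k'}(\bar X_t-z)-v^{k'}(X'_s),\\
\delta X&=DF(V_s)\int_s^t\delta V_u\,du,\\
\delta Z&=H_s\int_s^t\big[v^{k'}(\bar X_u)-v^{k'}(\bar X_u-z)\big]du+\sum_{k'<j\le K}\int_{s+\tau_j}^t\bar d_j(u)\,du .
\end{aligned}$$
These approximate the true increments as follows.

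- $\delta V_u$ and $\delta V'$ approximate $V_u-V_s$ and $V'_t-V'_s$ with error $\lesssim\iota2^{-k/2}$. Indeed, the scales above $k'$ have that size. The field $v^{k'}$ has Lipschitz constant $\lesssim2^{k/2}/\iota$, and the predicted positions have error $\lesssim\iota^52^{-k}$ by Equations (12) and (15).
- By integration, $\delta X$ approximates $X_t-\bar X_t$ with error $\lesssim\iota2^{-3k/2}$.
- $\delta Z$ approximates $Z_t-z$ with error $\lesssim\iota|z|2^{-k/2}$. For $v^{k'}$, the integrand has error $\lesssim|z|2^{3(k'-k)/2}\le|z|\iota^{-3}$, over a time $\tau_k\lesssim\iota^52^{-k/2}$. For $j>k'$, Equations (12) and (15) at scale $j$ give $|H_ud_j(X_u,Z_u)-\bar d_j(u)|\lesssim|z|$. The omitted interval $[s,s+\tau_j]$ contributes $\lesssim|z|2^{-j/2}$.

These definitions make sense on the whole event $\{s<\sigma\}$, and $|\delta Z|\lesssim|z|$ there. When $\sigma\le t$, this follows from the last comparison up to time $\sigma$ and from Equation (9) afterwards, since $\bar d_j$ vanishes after $\sigma+\tau_j$.

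**Expansion.** Let $\varphi=\exp(pU_s-pU_s(z))$, so that $|\nabla^i\varphi|=O(|z|^{-i})$ near $z$ for $i\le3$. Let
$$\Theta(x,z,v,v')=\nabla\varphi(z)\cdot H(v,v')\,d_k(x,z).$$
Since $|J_t-J_s|\le Cm2^{m/2}\tau_k$, the ratio $\Xi_t^k/\Phi_s$ equals $\Theta(X_t,Z_t,V_t,V'_t)$ up to $O(km2^{(m-k)/2}+K^C\iota)$.

Let $\xi_t^k$ be the first-order Taylor polynomial of $\Theta$ at $(\bar X_t,z,V_s,V'_s)$, evaluated on $(\delta X,\delta Z,\delta V_t,\delta V')$.

By Equation (9), $|\Theta|\lesssim2^{k/2}$. Up to second order, each derivative in $x$ multiplies this bound by $2^k$, each derivative in $z$ by $|z|^{-1}$, and each derivative in $v$ or $v'$ by $1$. The only exception is the term containing $\partial_z^2d_k$, which is $\lesssim2^{3k/2}/|z|$.

By Equations (12) and (15), the Taylor remainder is therefore $\lesssim2^{-k/2}$. For the exceptional term we use the second bound in Equation (15). Replacing the true increments by their approximations costs $\lesssim\iota$. Thus
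$$\Xi_t^k=\Phi_s\big[\xi_t^k+O(km2^{(m-k)/2}+K^C\iota)\big].\tag{16}$$
These errors sum over $k$ to $O(m^2)$. Also, $|\xi_t^k|\lesssim2^{k/2}$ on the whole event $\{s<\sigma\}$.

**Conditional mean.** On $\{s<\sigma\}$, let $e_t^k=\mathbb E[\xi_t^k\mid\mathcal F_s]$. Each Taylor coefficient is linear in the fresh cells of scale $k$ of Lemma 4.

That lemma removes the zeroth-order term, and all products with $\mathcal F_s$-measurable quantities or with other scales along the predicted lines. Applied at scale $j$ and time $u-\tau_j\ge s$, it also removes the products with $\bar d_j(u)$.

Only products of two factors of scale $k$ remain. In these, only the fresh cells common to both factors contribute, exactly as in the unconditional covariance. Write
$$d=d_k(\bar X_t,z),\qquad I_1=\int_s^tv_k(\bar X_u)\,du,\qquad I_2=\int_s^td_k(\bar X_u,z)\,du.$$
With $\mathbb E_k$ the expectation over an independent copy of $g_k$, we obtain
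$$\begin{aligned}
e_t^k={}&\mathbb E_k\,\nabla^2\varphi\,(H_sd,\ H_sI_2)\\
&+\mathbb E_k\,\nabla\varphi\cdot DH\big[v_k(\bar X_t),v_k(\bar X_t-z)\big]\,d\\
&+\mathbb E_k\,\nabla\varphi\cdot H_s\big(\partial_xd\;DF(V_s)I_1+\partial_zd\;H_sI_2\big).
\end{aligned}$$
Equation (8) gives $\mathbb E|\nabla^ig_k|^2\le C2^{k(2i-3)}$. By Cauchy–Schwarz, $e_t^k=O(\min(1,2^{-k}/|z|))$.

Suppose now that $2^k|z|\le1$. Up to an error $O(2^k|z|+\iota)$, we may replace differences by derivatives in direction $z$, replace $H_s$ by $DF=DF(V_s)$, and use the stationary covariance $\gamma_{X_s}$. Let $w$ be minus the gradient of a field with this covariance, and let $P=F(V_s)$.

- The second line vanishes. It is linear in $\nabla^3\gamma_{X_s}(0)$, which is zero by evenness.
- The third line vanishes. It is linear in the derivative, in direction $z$, of $y\mapsto\int_0^{C_1}\mathbb E[\nabla w(y)\,DF\,w(y-uP)]\,du$. This function is constant by stationarity.
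- The first line is given by Lemma 3, since $DF$ acts as multiplication by $|V_s|^{-2}$ on $V_s^\perp$.

Therefore
$$e_t^k=(\log2)\,|V_s|^{-3}\,\mathcal L_{X_s,V_s}\varphi(z)+O(2^k|z|+\iota).$$

The particles lie on the same level set, so $z\cdot V_s=o(|z|)$. Moreover, $J_s=I+o(1)$, and $(X,V)$ varies by $o(1)$ over the window. Lemma 1 thus gives
$$\mathcal L_{X_s,V_s}\varphi(z)\le p\,\Lambda_n\big(r(X_t,V_t)\big)+Cp^2+o(1),$$
with $C$ independent of $p$. The number of scales with $2^k|z|\le1$ is $N_t/\log2+O(m)$. Hence
$$\sum_ke_t^k\le pN_t\lambda_t+Cp^2K+o(K).$$

We also have $\Phi_s/\Phi_t=1+O(K^C\iota)$. Choosing $C_2>C$, Equations (14) and (16) yield
$$\dot\Phi_t\le\sum_{m<k\le K}\Phi_{t-\tau_k}\,(\xi_t^k-e_t^k),\qquad\tau_m\le t<\sigma.\tag{17}$$

**Conclusion.** The $k$-th term of Equation (17), multiplied by $1_{t-\tau_k<\sigma}$, is centered. Replacing this indicator by $1_{t<\sigma}$ changes its time integral by $\lesssim\tau_k2^{k/2}\Phi_\sigma$. Since $\Phi_{\tau_m\wedge\sigma}=1+o(1)$, we get
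$$\mathbb E\Phi_\sigma\le1+o(1)+o(1)\,\mathbb E\Phi_\sigma.$$
For fixed $K$, $\Phi$ is bounded. The claim follows.

Let $R_t$ be the quantity inside the absolute value in the proposition. Multiply the claim over the $O(\sqrt K)$ windows and use $U_t(z)=\log|z|+O(1)$. For every stopping time $\sigma'\le T\wedge\sigma$,
$$\mathbb E\big[1_{Z_0\ne0}\,e^{pR_{\sigma'}}\big]\le\exp\big(C_2p^2KT+O(\sqrt K)\big).$$
Stop when $|R|$ reaches $\eta K$, and apply Markov's inequality with $p=\pm\eta/(2C_2T)$. ∎

### A.6 Well-Posedness

**Lemma 7 (Stability).** *There is a deterministic $c_*\in(0,1/3)$ such that, almost surely, the following holds for all large $K$. If $Y$ is an arc of order in $[K,\infty]$, then every solution of order in $[K,\infty]$ starting within $2^{-3K}$ of $Y_0$ stays within $2^{-c_*K}$ of $Y$.*

*Proof.* Apply Proposition 2 with $\eta=1/20$ and a small $T_0$. We choose $T_0$ so that $\int_0^{T_0}N|\lambda|\le K/20$, and so that the failure probabilities are summable over $K$ and over the $O(2^{6nK})$ pairs of grid points. Almost surely, for large $K$, all these pairs then satisfy $|Z_t|\le e^{K/10}|Z_0|$ for $t\le T_0\wedge\sigma_0$.

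Put $\tau=2^{-2K}$ and $\varsigma=K\tau2^{-K/2}$. Let $x_i$ be a grid point within $C2^{-3K}$ of $Y_{i\tau}$, and let $X^i$ be the solution of order $K$ from $x_i$. Grönwall's lemma and Equation (10) give $|X^i_\tau-x_{i+1}|\le C\varsigma$.

Thus $X^i$ reaches the level of $x_{i+1}$ at time $\tau+O(\varsigma)$, at distance $O(\varsigma)$ from it. It follows that
$$|X^i_{t+\tau}-X^{i+1}_t|\le Ce^{K/10}\varsigma.$$
Summing over $i$ gives $|X_t^0-Y_t|\le CKe^{K/10}2^{-K/2}\le2^{-K/3}$ for $t\le T_0$.

The same point $x_0$ serves for the other solution. The two solutions therefore stay within $2^{1-K/3}\le2^{-3\lfloor K/10\rfloor}$ of each other for time $T_0$. We iterate with $\lfloor K/10\rfloor$ in place of $K$, a bounded number of times. ∎

*Proof of Proposition 1.* Existence follows from Peano's theorem. Lemma 7 at order $\infty$ gives uniqueness and Hölder dependence in level time. By Equation (10), the clock also depends on the starting point in a Hölder way. For backward time, use $-f$, which also satisfies Assumption 1. ∎

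### A.7 Exact Exponent

*Proof of Theorem 1.* Choose the local model so that the trajectory of $x$ is an arc until slightly after generator time $\ell$. Let $C_3$ bound $\int|\lambda|$ along arcs. Put $\delta=|x-x'|$ and
$$K=\big\lceil3e^{C_3}c_*^{-1}\log_2(1/\delta)\big\rceil.$$

Bringing the particles to the same level moves one of them by $O(\delta)$, in a direction within $O(\delta^{1/3})$ of that of $-\nabla f(x)$. Before truncation, $\nabla f(x)$ has a density. So the sine of its angle with $x-x'$ exceeds $1/\log(1/\delta)$ with probability tending to $1$. Hence $|Z_0|=\delta^{1+o(1)}$.

Let $L_t=\log(1/|Z_t|)$. By Proposition 2, in probability and uniformly in $t\le\sigma_0$,
$$L_t=L_0-\int_0^t\min(L_u,K\log2)\,\lambda_u\,du+o(L_0).$$
The function $L_0\exp(-\int_0^t\lambda)$ stays below $K\log2$, so it solves this equation without error. Grönwall's lemma gives
$$L_t=L_0\Big[\exp\Big(-\int_0^t\lambda_u\,du\Big)+o(1)\Big].$$
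In particular, the constraint $|Z_t|<2^{-\sqrt K}$ is never violated.

By Lemma 7, passing to order $\infty$ moves the particles by $O(2^{-c_*K})=o(|Z_t|)$. Since $dt=|V|^2d\ell$, the exponential converges to Equation (5).

Let $Y=\phi_\ell(x)$, and let $Y'$ be the point of $\Gamma(x')$ on the same level. We have shown that $|Y-Y'|=\delta^{\kappa_\ell+o(1)}$. If $Y''\in\Gamma(x')$ is closer to $Y$, its level differs from that of $Y'$ by at most $C|Y-Y''|$. Hence $|Y'-Y''|\le C|Y-Y''|$, and so $|Y-Y'|\le C|Y-Y''|$. This proves Equation (6).

The two clocks initially differ by $O(\delta)$. By Lemma 6(a), their difference changes by at most $\sup|Z|$ on each interval of length $K^{-9}$. Passing to order $\infty$ changes them by $O(2^{-c_*K/3})=O(\delta)$. Their final difference is thus $O(\delta+K^9\sup_{u\le t}|Z_u|)$. Speeds are bounded, so Equation (7) follows. ∎

*Proof of Corollary 1.* Since $\Lambda_n>0$, the function $s\mapsto\kappa_s$ decreases. The lower bound from Equation (6) then matches Equation (7). Take $x'=x+e_1/j$. By Fubini's theorem, the exponents converge along a subsequence for almost every pair $(f,x)$. ∎

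*Proof of Corollary 2.* Since $\Lambda_2<0$, we have $\kappa_\ell>1$ and $\min_s\kappa_s=1$. Tile the plane with squares of side $\delta$, and let $x'$ be the center of the square containing $x$. By Fubini's theorem, Equations (6) and (7) hold for almost every $(f,x)$ along a sequence $\delta_j\le2^{-j}$.

Fix a local model and $\eta>0$. For large $j$, the point $\phi_\ell(x)$ lies within $\delta_j^\kappa$ of the piece of $\Gamma(x')$ of length $C\delta_j^{1-\eta}$ around $\phi_\ell(x')$. There are $O(\delta_j^{-2})$ centers. These neighborhoods are therefore covered by $O(\delta_j^{-1-\kappa-\eta})$ balls of radius $\delta_j^\kappa$. The dimension is at most $(1+\kappa+\eta)/\kappa$, and $\eta$ is arbitrary. ∎

### A.8 Singularity

The proof rests on an asymmetry. From a typical point, the Laplacian is positive on average along the forward trajectory, and negative along the backward one.

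**Lemma 8 (Laplacian along an arc).** *Explore at order $K$ from $x=x'$. Let $K'\le K$, and let $0\le t_1\le t_2$ be bounded $\mathcal F_0$-measurable times. On $\{t_2\le\sigma_0\}$,*
$$\int_{t_1}^{t_2}\Delta f^{K'}(X_t)\,dt\ge cK'(t_2-t_1)-R,\qquad\text{where }\mathbb ER^2\le CK'.$$

*Proof.* Put $s=t-\tau_k$. On $\{0\le s<\sigma_0\}$, write $\Delta g_k(X_t)=\xi_k(t)+\eta_k(t)$ with $\xi_k(t)=\Delta g_k(\bar X_{s,t})$. Set both terms to zero otherwise. The intervals $[0,\tau_k]$ and the field $b$ contribute $O(1)$ in total.

Apply Lemma 4 at the later of the times $t-\tau_k$ and $u-\tau_j$. It shows that $\mathbb E[\xi_k(t)\xi_j(u)\mid\mathcal F_0]=0$ unless $j=k$ and $|t-u|<\tau_k$. In that case the expectation is $O(2^k)$. Hence $\sum_{k\le K'}\int_{t_1}^{t_2}\xi_k$ has second moment $O(K')$.

By Equations (9) and (12), $\eta_k(t)$ is $\mathcal F_t$-measurable and is $O(k^2)$. So the integral of $\eta_k(t)-\mathbb E[\eta_k(t)\mid\mathcal F_s]$ has $L^2$ norm $O(k^22^{-k/2})$, which is summable in $k$.

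It remains to compute the conditional mean. Define $\delta X$ as in Appendix A.5, now with $k'=\min(K,\lfloor6k/5\rfloor)$. Equations (9) and (12) give
$$\eta_k(t)=\nabla\Delta g_k(\bar X_{s,t})\cdot\delta X+O(k^32^{-k/10}).$$
By Lemma 4, only the scale $k$ of $\delta X$ contributes to the mean. By Equation (8) and Lemma 3, up to a summable error the mean equals
$$\sum_{i,j}DF(V_s)_{ij}\int_0^\infty\partial_{ij}\Delta\gamma_{X_s}\big(uF(V_s)\big)\,du=\frac{\sqrt\mu\,\log2}{2\pi|V_s|}\big[(\operatorname{tr}S)^2+2\operatorname{tr}S^2\big].$$
This is bounded below by a positive constant. ∎

*Proof of Theorem 2.* Fix a local model. For an arc of order $\infty$ crossing two rational levels $a>a'$, let $I_{K'}$ be the integral of $\Delta f^{K'}$, in level time, over the part of the arc between these levels. This number does not depend on the direction in which the arc is traveled.

Fix $x$. Apply Lemma 8 with $K=\lceil3K'/c_*\rceil$, $t_1=(f^K(x)-a)_+$ and $t_2=(f^K(x)-a')_+$. By Lemma 7 and Equation (9), passing to order $\infty$ changes the integral by $o(1)$. Hence, as $K'\to\infty$,
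$$\mathbb P\big(\text{the forward arc from }x\text{ crosses }a\text{ and }a',\text{ and }I_{K'}\le0\big)\to0.$$
The same argument applied to $-f$ gives
$$\mathbb P\big(\text{the backward arc from }x\text{ crosses }a'\text{ and }a,\text{ and }I_{K'}\ge0\big)\to0.$$

Integrate over $x\in\mathcal D$. By a diagonal argument, choose a subsequence of $K'$ along which these integrals are summable for every rational pair. By Borel–Cantelli and Fubini's theorem, there is almost surely a full-measure subset of $\mathcal D$ with the following property. From each of its points, along the subsequence, every forward integral is eventually positive and every backward integral is eventually negative.

Suppose that an arc joined two distinct points of this subset. Choose $a>a'$ strictly between their levels. The same integral $I_{K'}$ would be eventually positive as seen from the upper point, and eventually negative as seen from the lower one. This is a contradiction.

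Remove from $\Omega$ the exceptional null sets of the countably many local models, and call the result $E$. Every compact piece of trajectory is an arc in one of these models, so $E$ meets each trajectory at most once.

Finally, let $x\in E$ and $\ell>0$. The point $\phi_\ell(x)$ is either outside $\Omega$ or another point of $\Gamma(x)$. In both cases $\phi_\ell(x)\notin E$. Since $\alpha_0(E)=1$, we conclude that $\alpha_\ell(E)=0$. ∎
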